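# Using a Secret Key Against an Eavesdropper Who Chooses What to See

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cuff's secrecy game, an adversary reads a public message and is shown the past of the system for free. We ask what a secret key is worth when the adversary's own actions determine what it is shown, and the system never learns those actions. For finite alphabets and positive rates we give single-letter bounds, which agree whenever a family of optimizers is nested. The lower bound comes from a tree code in which the adversary's view becomes coarser as it falls behind in learning the key.

For lossless transmission with a price $c$ per observed symbol, we obtain the exact value for binary sources under any distortion measure, and for all finite sources under Hamming or logarithmic loss. Under logarithmic loss, a key of rate $R_0\le c$ forces a total cost (loss plus fees) of exactly $\min\{H(X),2\sqrt{cR_0}\}$. As $R_0\to0$, this is asymptotically at least twice what the standard superposition code guarantees. If the observation times are fixed before the message is read, we obtain the lossless value for every finite source and distortion measure. An example shows that the upper bound is not always tight.

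## I. Introduction

A radio hops among frequencies under the direction of a partly encrypted message, and a jammer tries to anticipate it. The jammer can scan the band to learn where the radio has just been, and each scan tells it something about the key. Scanning takes energy, so the jammer scans only when it expects to profit. The radio cannot tell when this happens. How should the key be used?

Shannon [1] determined the key needed for perfect secrecy, and Yamamoto [2] measured partial secrecy by an eavesdropper's distortion. Cuff [3] disclosed the past of the system to the eavesdropper and solved the resulting game. He found that the answer depends strongly on which signals are disclosed, and that the optimal system can ignore the adversary's actions. Schieler and Cuff [4] extended the solution to disclosure through fixed memoryless channels. Related results on repeated games with limited entropy [5]–[7] also use a monitoring channel that the opponent does not control.

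In the wiretap channel of type II [8], [9], the eavesdropper does choose its observations, but their number is known in advance. In [10], the legitimate parties estimate the adversary's actions and adapt to them. Here the adversary decides how much to observe after seeing the code and the message, and the system gets no feedback.

The designer then faces a dilemma. A code that hides much in each symbol is cheap to break, because each observation says much about the key. A code that hides little in each symbol is expensive to break, but the adversary has little need to break it. The right amount to hide depends on how hard the adversary is looking.

We construct a code that makes this adjustment without observing the adversary. Fine details of the source are protected by recent key bits, and coarse details only by old ones. An adversary who stops looking therefore loses the details one layer at a time. The main results are in Section III, with closed forms in Section VI. Section VII treats an adversary who must plan its observations in advance.

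Several ingredients are borrowed. The encoder is the likelihood encoder used in [4]. The converse weighs payoff against information one step at a time, as in information-directed sampling [11] and the decision-estimation coefficient [12]. We use doubly exponential concentration as in [9], and a decomposition modelled on the density-restoring partitions of [13]. In online learning, square-root laws for costly observations [14] and constructions with many time scales [15] give regret bounds up to constant or logarithmic factors. The contribution here is the tree code and its analysis, which yield exact values.

## II. Problem Statement

Alphabets are finite, $\log$ has base two, $h$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. The game has the following parts.

- **Source:** $X^n$ is i.i.d. according to $p_0$.
- **Key:** $K$ is uniform on at most $2^{nR_0}$ values and independent of $X^n$.
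- **Encoder (Node A):** $p(j|x^n,k)$, where the public message $J$ takes at most $2^{nR}$ values.
- **Decoder (Node B):** $p(y^n|j,k)$.
- **Disclosure:** after step $i$ the adversary receives $W_i=(W_i',W_i'')$ through the memoryless channel $p(w'|x,z)\,p(w''|y,z)$.
- **Adversary (Node C):** $\{p(z_i|j,z^{i-1},w^{i-1})\}_{i=1}^n$, chosen with knowledge of the code.

The value is
$$\Pi=\sup_{n,\ \text{code}}\ \min_{\text{adversary}}\ \mathbf E\,\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i).$$
The only change from [4] is that the disclosure depends on $z$.

In the *lossless case* we assume $R>H(X)$, and the payoff and disclosure depend only on $(x,z)$. The supremum is then over sequences of codes with $\mathbf P(Y^n\ne X^n)\to0$.

Our main example is the *priced game*, which is lossless. At each step the adversary produces an estimate $\hat x$, suffers distortion $d(x,\hat x)$, and decides whether to watch. Watching adds a fee $c\ge0$ to the payoff and discloses $X_i$ after the estimate is made. Otherwise nothing is disclosed. The distortion enters only through the concave function
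$$\ell(P)=\min_{\hat x}\mathbf E_P\,d(X,\hat x)$$
of the adversary's belief $P$. Hamming loss gives $\ell(P)=1-\max_xP(x)$, and logarithmic loss gives $\ell(P)=H(P)$.

*Note:* We allow any continuous concave $\ell$. Such a function is a uniform limit of functions arising from finite distortion matrices. The value and the bounds below are $1$-Lipschitz in $\ell$ for the uniform norm, so it suffices to prove the bounds for finite matrices.

## III. Main Result

Let $\mathcal P(R)$ be the set of distributions $p(v)p(x|v)p(y|v)$ with $V$ finite, $X\sim p_0$ and $I(X;V)\le R$. A *view* is a finite random variable $U$ obtained from $V$ through a channel $p(u|v)$. A family of views $(U_\lambda)_{\lambda\ge0}$ is *nested* if $p(u_\lambda|v)$ is a degraded version of $p(u_{\lambda'}|v)$ whenever $\lambda<\lambda'$.

Write $W_z$ for the disclosure under action $z$. For a distribution $q$ of $V$, define
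$$F_\lambda(q)=\min_z\big\{\mathbf E_q\,\pi(X,Y,z)-\lambda I_q(V;W_z)\big\},\qquad G_\lambda(U)=\mathbf E\,F_\lambda\big(p_{V|U}(\cdot|U)\big).$$
The multiplier $\lambda$ is the worth to the adversary of one bit about the key.

**Theorem III.1.** *For $R_0,R>0$,*
$$\sup_{\mathcal P(R)}\ \sup_{(U_\lambda)\text{ nested}}\ \inf_{\lambda\ge0}\{\lambda R_0+G_\lambda(U_\lambda)\}\ \le\ \Pi\ \le\ \inf_{\lambda\ge0}\ \sup_{\mathcal P(R)}\ \sup_U\{\lambda R_0+G_\lambda(U)\}.$$
*In the lossless case the same bounds hold with $V=X=Y$. The bounds are equal if, for every finite set of multipliers, the suprema on the right are attained by a common $V$ and nested views.*

If the disclosure does not depend on $z$, constant families give the formula of [3], [4].

In the priced game,
$$F_\lambda(P)=\ell(P)-(\lambda H(P)-c)^+.$$
Let $\operatorname{cav}$ denote the least concave majorant.

**Theorem III.2.** *Consider the priced game with $R_0>0$. Suppose that the source is binary, or that the loss is logarithmic, or that the loss is Hamming. Then*
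$$\Pi=\inf_{\lambda\ge0}\{\lambda R_0+\operatorname{cav}F_\lambda(p_0)\}.\tag{1}$$

Two elementary facts will be used repeatedly. First, $\lambda R_0+G_\lambda(U)$ is Lipschitz in $\lambda$ with constant $R_0+\log|\mathcal W|$. Second, fix $\Lambda>0$ with $\Lambda R_0\ge\max\pi-\min\pi$. Then
$$\lambda R_0+G_\lambda(V)\ge\max\pi\qquad(\lambda\ge\Lambda).\tag{2}$$

These facts prove the last sentence of Theorem III.1. Take nested optimizers on a fine grid of $[0,\Lambda]$, extend them to a piecewise constant family, and put $U_\lambda=V$ for $\lambda\ge\Lambda$.

## IV. Converse

Fix a code and $\lambda\ge0$. Let $U_i=(J,Z^{i-1},W^{i-1})$ and $V_i=(U_i,K)$. Consider the deterministic adversary who, on seeing $U_i=u$, chooses $z$ to minimize
$$\mathbf E[\pi(X_i,Y_i,z)\mid U_i=u]-\lambda I(K;W_{i,z}\mid U_i=u).$$
Here $W_{i,z}$ is the disclosure that action $z$ would produce at step $i$.

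Let $Q$ be an independent uniform time index, and identify
$$X=X_Q,\qquad Y=Y_Q,\qquad U=(U_Q,Q),\qquad V=(U,K).$$
Given $(J,K)$, the sequences $X^n$ and $Y^n$ are independent. The likelihood of $(z^{i-1},w^{i-1})$ is a function of $x^n$ times a function of $y^n$. Hence $X-V-Y$ is a Markov chain. Also $X_i-(J,K,X^{i-1})-V_i$ is a Markov chain, so
$$nI(X;V)\le\sum_iI(X_i;J,K,X^{i-1})=I(X^n;J|K)\le nR.$$
The distribution therefore lies in $\mathcal P(R)$. By the choice of actions, the average payoff equals
$$G_\lambda(U)+\frac\lambda n\sum_iI(K;W_i|U_i)=G_\lambda(U)+\frac\lambda nI(K;W^n|J)\le G_\lambda(U)+\lambda R_0 .$$

In the lossless case, replace $K$ by $X_i$ in the adversary's rule. Fano's inequality gives
$$\sum_iI(X_i;W_i|U_i)=I(X^n;W^n|J)\le H(X^n|J)\le nR_0+o(n),\tag{3}$$
and the upper bound follows with $V=X$. ∎

## V. Achievability

Fix a distribution in $\mathcal P(R)$ and a nested family, and put
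$$\gamma=\inf_\lambda\{\lambda R_0+G_\lambda(U_\lambda)\}\le\max\pi.$$
We may assume that $\gamma$ is finite.

We may also assume $I(X;V)<R$. Otherwise, with a small probability $\eta$ and independently of $X$, replace $V$ and every view by a new common symbol and let $Y$ be constant. This lowers $I(X;V)$ and leaves the infimum at least $(1-\eta)\gamma+\eta\min\pi$.

Fix $\epsilon,\delta>0$. The code has $N$ slots of length $m$, so $n=Nm$. We hold $N$ fixed while $m\to\infty$.

### A. A ladder of views

Define
$$\lambda_a=\Lambda\Big(1-\frac{\ln(a+1)}{\ln(N+1)}\Big),\qquad a=0,\dots,N.$$

**Lemma V.1.** *For all large $N$ there are views $S_0,\dots,S_N$ such that $S_0$ determines $V$, each $S_a$ is a function of $S_{a-1}$, and*
$$H(S_{a-1}|S_a)\le\delta,\qquad \lambda_aR_0+G_{\lambda_a}(S_a)\ge\gamma-\epsilon.\tag{4}$$

*Proof.* Choose $L$ with $(R_0+\log|\mathcal W|)\Lambda/L\le\epsilon$, and let $\lambda^{(l)}=\Lambda(1-l/L)$. Put $U^{(0)}=V$ and $U^{(l)}=U_{\lambda^{(l)}}$ for $1\le l\le L$. By nesting, these can be realized as a Markov chain. Append to each of them all the later ones. This preserves $G_\lambda$ and makes $U^{(l)}$ a function of $U^{(l-1)}$.

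By (2) and the Lipschitz bound, both $U^{(l-1)}$ and $U^{(l)}$ satisfy $\lambda R_0+G_\lambda\ge\gamma-\epsilon$ for $\lambda\in[\lambda^{(l)},\lambda^{(l-1)}]$.

We now interpolate. Let $T_1,\dots,T_L$ be independent and uniform on $\{1,\dots,M\}$. For $0\le i\le M$, let $U^{(l,i)}$ consist of
$$U^{(l)},\qquad T_{l+1},\dots,T_L,\qquad \min(T_l,i+1),$$
together with $U^{(l-1)}$ when $T_l\le i$. Then $U^{(l,i-1)}$ is a function of $U^{(l,i)}$, and for large $M$,
$$H(U^{(l,i)}|U^{(l,i-1)})\le h(1/M)+\frac{\log|\mathcal U^{(0)}|}{M}\le\delta.$$
Moreover $U^{(l,0)}$ and $U^{(l+1,M)}$ determine each other, and $G_\lambda(U^{(l,i)})$ is a convex combination of $G_\lambda(U^{(l-1)})$ and $G_\lambda(U^{(l)})$.

For large $N$, each interval $(\lambda^{(l)},\lambda^{(l-1)}]$ contains more than $M$ of the $\lambda_a$. On these indices let $S_a$ run through $U^{(l,M)},\dots,U^{(l,0)}$ and then stay constant. Finally put $S_N=U^{(L,0)}$. ∎

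From now on we rename $S_0$ as $V$. This changes neither $I(X;V)$ nor any $G_\lambda(S_a)$.

### B. The code

Let $K=(K_1,\dots,K_N)$ have independent uniform components, each of entropy $\rho=\log\lfloor2^{mR_0}\rfloor$. For each of $\lfloor2^{nR}\rfloor$ messages $j$ and each slot $s$, draw an independent labelled tree of depth $s$:

- The nodes at depth $b$ are the key prefixes $k^b$. Their labels lie in $\mathcal S_{s-b}^m$.
- The root label is i.i.d. with the law of $S_s$.
- Given a label in $\mathcal S_a^m$, the labels of the children are independent outputs of the memoryless channel $p(s_{a-1}|s_a)$.

In slot $s$, the codeword $v^n(j,k)$ equals the label of the leaf $k^s$. Thus anyone who knows the key up to $a$ slots ago knows the current $S_a$ sequence.

In the *idealized system*, $(J,K)$ is uniform and $(X^n,Y^n)$ is drawn from $\prod_tp(x_t|v_t)p(y_t|v_t)$. The actual encoder is the idealized conditional law of $J$ given $(X^n,K)$. The actual decoder is $\prod_tp(y_t|v_t)$.

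For fixed $k$, the codewords are independent and i.i.d. according to $p(v)$. The soft covering lemma [16] states that, for such a codebook of rate $R>I(X;V)$, the channel output of a uniformly chosen codeword converges to $p_0^n$ in expected total variation. So the actual and idealized systems differ by $o(1)$ in expected total variation. This bounds the change in payoff uniformly over adversaries. In the lossless case it also bounds the error probability.

It remains to bound the idealized max-min payoff, averaged over the codebook. There $J$ is public and independent of $K$. We may therefore fix $J$ and write $\mathcal C$ for its $N$ trees. For each $\mathcal C$, fix an optimal deterministic adversary.

### C. What the adversary knows

We enlarge the adversary's history by announcing a key prefix $K^{b_s}$ before each slot $s$. The announcements serve only the analysis, and the adversary's strategy stays fixed. All posteriors below are conditional on $\mathcal C$ and the enlarged history.

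Put $b_0=0$. Before slot $s$, let $b=b_{s-1}$ and let $\mu^-$ be the posterior of $K^s$. Call a prefix $k^r$ with $b\le r\le s$ *heavy* if
$$\mu^-(k^r)\ge2^{-2\delta m(r-b)}.$$
The known prefix $K^b$ is heavy. Announce the longest heavy prefix $K^{b_s}$ of the true key, and let $\mu_s$ be the resulting posterior. The *lag* is $a_s=s-b_s$. It satisfies $a_{s+1}\le a_s+1$.

There are at most $2^{2\delta m(r-b)}$ heavy prefixes of length $r$. This has two consequences. First, since $\sum_s(b_s-b_{s-1})\le N$,
$$\sum_sH(\text{announcement }s\mid\mathcal C,\text{ earlier history})\le2\delta n+N\log(N+1).\tag{5}$$

Second, except with probability at most $(N+1)/m$, the announcement actually made had conditional probability at least $m^{-1}2^{-2\delta m(b_s-b)}$. No longer prefix in the support of $\mu_s$ is heavy, so in that case
$$\mu_s(k^r)\le m\,2^{-2\delta m(r-b_s)}\qquad(b_s<r\le s).\tag{6}$$

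**Lemma V.2.** *Let $\nu_s$ be the posterior of the codeword of slot $s$ just after the announcement, and let $u^m\in\mathcal S_{a_s}^m$ be the label of the node $K^{b_s}$ in that slot. Then*
$$\mathbf E\,\Big\|\nu_s-\prod_{t=1}^mp_{V|S_{a_s}}(\cdot|u_t)\Big\|\to0.$$

*Proof.* First fix a nonrandom law $\mu$ on the extensions of a prefix $k^b$, satisfying (6) with $b$ in place of $b_s$. Put $a=s-b$. The case $a=0$ is trivial, so let $a\ge1$. Condition on the label $u$ of $k^b$, and let $\nu$ be the law of the leaf label under $\mu$. Over the random tree, $\mathbf E\,\nu(v)=p(v|u)$, the product law.

For a sequence $v$, let $v^{[i]}$ be its image in $\mathcal S_{a-i}^m$. Call $v$ typical if
$$p(v^{[i]}|u)\ge2^{-3\delta mi/2}\qquad(1\le i\le a).$$
Let $\beta_a(u)$ be the probability under $p(\cdot|u)$ of an atypical sequence. Since $H(S_{a-i}|S_a)\le i\delta$, the law of large numbers gives $\mathbf E\,\beta_a(S_a^m)\to0$ for i.i.d. $S_a^m$.

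Two leaves whose last common ancestor has depth $b+i$ both carry the label $v$ with probability $p(v|u)^2/p(v^{[i]}|u)$. For $i\ge1$, such pairs have $\mu\times\mu$ mass at most $m2^{-2\delta mi}$. Hence, for typical $v$,
$$\operatorname{Var}\nu(v)\le p(v|u)^2\,Nm2^{-\delta m/2}.$$
Writing total variation as $\sum_v(p(v|u)-\nu(v))^+$, we get
$$\mathbf E\|\nu-p(\cdot|u)\|\le\beta_a(u)+\big(Nm2^{-\delta m/2}\big)^{1/2}.$$

The subtrees rooted at the children of $k^b$ are independent. Changing one of them moves the distance by at most $\mu(k^{b+1})$, and the squares of these numbers sum to at most $m2^{-2\delta m}$. By McDiarmid's inequality, for fixed $\eta>0$ and large $m$,
$$\mathbf P\big(\|\nu-p(\cdot|u)\|>\beta_a(u)+\eta\big)\le\exp(-2^{\delta m}).\tag{7}$$

Now consider the actual posterior. It is proportional to $\prod_tp(w_t|v_t(k),z_t)$, with the product over earlier slots, restricted to keys consistent with the announcements. The adversary's strategy contributes a factor that does not depend on $k$. By induction on $s$, the law $\mu_s$ is therefore a function of the earlier trees and the recorded actions, disclosures and announcements. This function does not involve the tree of slot $s$.

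There are only $2^{O(m)}$ possible records. Condition on the earlier trees and apply (7) to every record satisfying (6). With probability tending to one, the distance is at most $\beta_a(u)+\eta$ for all of them at once.

Finally, $K$ is independent of $\mathcal C$, so the true codeword is unconditionally i.i.d. Since $u^m$ is its image, $\mathbf E\,\beta_{a_s}(u^m)\le\sum_a\mathbf E\,\beta_a(S_a^m)\to0$. Let $\eta\to0$. ∎

### D. The payoff in one slot

Let $q_t$ be the posterior of $V_t$ just before step $t$ of slot $s$. Given the history at the start of the slot, the intervening disclosures are the output of a channel from the earlier symbols of the slot. Under the product law of Lemma V.2 they would be independent of $V_t$. So $\mathbf E\|q_t-p(\cdot|u_t)\|$ is at most twice the expectation in that lemma, and it tends to zero uniformly in $t$.

Let $D_s$ be the entropy of the posterior of $K^s$ just after announcement $s$, and let $D_s^+$ be that entropy at the end of the slot. These are random variables, and
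$$0\le D_s\le a_s\rho.\tag{8}$$

At step $t$ the entropy falls, in conditional expectation, by $I_{q_t}(V;W_{Z_t})$. Write $\theta_s=\lambda_{a_s}$, which is known at the start of the slot. Then
$$\begin{aligned}
\mathbf E\Big[\sum_{t\in\text{slot }s}\pi(X_t,Y_t,Z_t)-\theta_s(D_s-D_s^+)\Big]&\ge\sum_t\mathbf E\,F_{\theta_s}(q_t)\\
&\ge\sum_t\mathbf E\,F_{\theta_s}(p(\cdot|u_t))-o(m)\\
&\ge m(\gamma-\epsilon)-\rho\,\mathbf E\,\theta_s-o(m).
\end{aligned}\tag{9}$$
The first line is the definition of $F$, and the second uses its uniform continuity. For the third, apply the law of large numbers to the true codeword for each of the $N+1$ possible lags, and then use (4).

### E. Summing over slots

By (9), the total expected payoff is at least $n(\gamma-\epsilon)-\Delta-o(m)$, where
$$\Delta=\mathbf E\sum_{s=1}^N\theta_s(\rho+D_s^+-D_s).$$
The term $s=N$ contributes at most $\Lambda\rho$. For $s<N$, write
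$$\rho+D_s^+-D_s=(\rho+D_s^+-D_{s+1})+(D_{s+1}-D_s).$$

The component $K_{s+1}$ is still uniform and independent of everything at the end of slot $s$. The conditional mean of the first bracket is therefore the entropy of announcement $s+1$. By (5), these brackets contribute at most $2\Lambda\delta n+o(m)$.

For the second brackets, summation by parts gives
$$\sum_{s<N}\theta_s(D_{s+1}-D_s)\le\sum_{s<N}(\theta_s-\theta_{s+1})D_{s+1}+\theta_ND_N .$$
If $a_{s+1}=0$, then $D_{s+1}=0$. If $a_{s+1}=a\ge1$, then $a_s\ge a-1$, and (8) gives
$$(\theta_s-\theta_{s+1})D_{s+1}\le(\lambda_{a-1}-\lambda_a)\,a\rho\le\frac{\Lambda\rho}{\ln(N+1)}.$$
This is the step that requires $\lambda_a$ to vary only logarithmically with the lag. Since $a\ln\frac{N+1}{a+1}\le N$, we also have $\theta_ND_N\le\Lambda\rho N/\ln(N+1)$.

Altogether, the average payoff is at least
$$\gamma-\epsilon-2\Lambda\delta-\frac{2\Lambda R_0}{\ln(N+1)}-\frac{\Lambda R_0}{N}-o(1).$$
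The payoff is bounded, so some codebook attains this bound and also has vanishing soft covering error. Let $m\to\infty$, then $N\to\infty$, then $\epsilon,\delta\to0$. This proves Theorem III.1. ∎

## VI. Special Cases

In the lossless case a view amounts to a *splitting* of $p_0$, that is, a finitely supported random belief with mean $p_0$ [17]. Hence $\sup_UG_\lambda(U)=\operatorname{cav}F_\lambda(p_0)$. Splitting the beliefs further produces nested views. To prove Theorem III.2, it suffices to pass from an optimal splitting to one for a larger multiplier by further splitting, along any finite increasing list of multipliers.

### A. Binary sources

Let $C_\lambda=\{P:F_\lambda(P)=\operatorname{cav}F_\lambda(P)\}$. This set is closed and contains the point masses. We claim that $C_{\lambda'}\subseteq C_\lambda$ for $\lambda<\lambda'$.

Take $P\in C_{\lambda'}$. If $\lambda H(P)\le c$, then $\ell$ is a concave majorant of $F_\lambda$ that touches it at $P$. Otherwise, use
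$$F_\lambda\le F_{\lambda'}+(\lambda'-\lambda)H\le\operatorname{cav}F_{\lambda'}+(\lambda'-\lambda)H .$$
The right side is concave, and both inequalities are equalities at $P$. In either case $P\in C_\lambda$.

For a binary source, an optimal splitting uses the nearest points of $C_\lambda$ on either side of $p_0$. These points move outward as $\lambda$ grows, so the splittings are nested. ∎

### B. Logarithmic loss

If $\lambda\le1$, then $F_\lambda$ is concave. If $\lambda H(p_0)\le c$, the concave majorant $H$ touches $F_\lambda$ at $p_0$. In both cases the trivial splitting is optimal. For larger $\lambda$ we have $F_\lambda\le c/\lambda$, with equality at beliefs of entropy $c/\lambda$.

Any belief $P$ can be split into beliefs of any given smaller entropy. For each $x$ in its support, choose $t_x\in(0,1]$ so that $(1-t_x)P+t_x\delta_x$ has that entropy, and use weights proportional to $P(x)/t_x$. Repeating this gives nested optimal splittings. ∎

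On the interval where the trivial splitting is optimal, the expression in (1) is concave in $\lambda$ and is minimized at an endpoint. Thus (1) equals $\min\{H(X),\inf_{\lambda\ge1}(\lambda R_0+c/\lambda)\}$.

**Corollary VI.1.** *The priced game with logarithmic loss has value*
$$\Pi=\begin{cases}\min\{H(X),\,2\sqrt{cR_0}\},&0<R_0\le c,\\ \min\{H(X),\,R_0+c\},&R_0>c.\end{cases}$$

For comparison, consider the random superposition code of [3], [4] with public auxiliary $U$, and put $\theta=H(X|U)$. An adversary who never watches pays asymptotically at most $\theta$. If $\theta>R_0$, it can instead watch slightly more than the first $nR_0/\theta$ symbols. These identify the codeword among the $2^{nR_0}$ candidates, and the adversary pays nothing afterwards. That code therefore guarantees at most
$$\min\{\theta,\ R_0+cR_0/\theta\}\le R_0+\sqrt{cR_0}.$$
For $c,H(X)>0$, this is asymptotically half the value as $R_0\to0$.

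### C. Hamming loss

Put $\bar e=\ell(p_0)$ and $e_k=1-1/k$ for $1\le k\le|\mathcal X|$. For $e\in[e_k,e_{k+1}]$, call a belief *flat with error $e$* if it has $k$ entries equal to $1-e$ and one entry equal to $1-k(1-e)$. Let $\phi(e)$ be its entropy.

The flat beliefs with error $e$ are the vertices of the polytope $\{P:\ell(P)\ge e\}$. Hence $\phi$ is nondecreasing and $H(P)\ge\phi(\ell(P))$, as in [18]. On each $[e_k,e_{k+1}]$ the flat beliefs are affine in $e$, so $\phi$ is concave there. We thus have two ways to split:

1. A belief with error at least $e$ splits into flat beliefs with error $e$.
2. A flat belief splits into two flat beliefs with any errors that bracket its own within one interval $[e_k,e_{k+1}]$.

Let $\psi_\lambda(e)=e-(\lambda\phi(e)-c)^+$. Then $F_\lambda(P)\le\psi_\lambda(\ell(P))$, with equality for flat beliefs. Every splitting has mean error at most $\bar e$, so
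$$\operatorname{cav}F_\lambda(p_0)\le\max_{e\le\bar e}\operatorname{cav}\psi_\lambda(e).\tag{10}$$

Let $e^*$ be the largest $e$ with $\lambda\phi(e)\le c$, and let $B=\{e^*\}\cup\{e_k:e_k>e^*\}$. The function $\psi_\lambda$ equals $e$ on $[0,e^*]$ and is convex between consecutive points of $B$.

The chord slopes of $\phi$ between consecutive points of $B$ are nonnegative and nondecreasing. For full intervals this holds because $\phi(e_k)=-\log(1-e_k)$ and $-\log(1-e)$ is convex. By concavity, the first chord is no steeper than the chord of the full interval containing it. Consequently $\operatorname{cav}\psi_\lambda$ is the linear interpolation of $\psi_\lambda$ on $\{0\}\cup B$.

Let $\hat e\in B$ be the smallest maximizer of $\psi_\lambda$. Both $e^*$ and $\hat e$ are nonincreasing in $\lambda$. For $\hat e$, this is because $\psi_\lambda-\psi_{\lambda'}$ is nondecreasing in $e$ when $\lambda<\lambda'$. As $\lambda$ grows, the right side of (10) is attained by flat beliefs whose errors pass through three phases, some possibly empty:

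- While $\hat e>\bar e$ and $e^*\ge\bar e$, the error is $\bar e$.
- While $\hat e>\bar e>e^*$, the error has mean $\bar e$ and takes the values $\max(e^*,e_k)$ and $e_{k+1}$, where $\bar e\in[e_k,e_{k+1})$.
- Once $\hat e\le\bar e$, the error is $\hat e$.

The first phase is reached from $p_0$ by splitting rule 1. Rule 2 handles entry into the second phase and each step within it, since only the lower value moves, and it moves down. In the third phase $\hat e\in B$ is no larger than any error used earlier, so rule 1 applies again. Thus (10) is an equality with nested optimizers. This completes the proof of Theorem III.2. ∎

For a fair coin and $c>0$, the formula reads
$$\Pi=\min\Big\{\frac12,\ \inf_{0<p\le1/2}\Big[\frac{cR_0}{h(p)}+\max\Big(p,\ \frac12+c-\frac{c}{h(p)}\Big)\Big]\Big\}.$$

### D. A small key

For any finite distortion matrix, normalize so that $\min_{\hat x}d(x,\hat x)=0$ for each $x$. Define
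$$\kappa_x=\max_{q:\,q(x)=0}\ \min_{\hat x:\,d(x,\hat x)=0}\mathbf E_q\,d(X,\hat x),\qquad \kappa=\sum_xp_0(x)\kappa_x .$$

**Theorem VI.2.** *In the priced game with such a matrix, suppose that $p_0$ has full support and $c,\kappa>0$. As $R_0\to0$,*
$$\Pi\sim\sqrt{\frac{8\kappa cR_0}{\log(1/R_0)}}.$$

*Proof.* Let $\lambda$ be large, so that $h(e^*)=c/\lambda\le1/2$, and put $\bar\kappa=\max_x\kappa_x$. Suppose $P$ has its largest entry $1-e$ at $x$. Then
$$\ell(P)\le\kappa_xe\le e^*\sum_{x'}P(x')\kappa_{x'}+\bar\kappa e^{*2}+2\bar\kappa(e-e^*)^+.$$
Since $\phi=h$ on $[0,\frac12]$ and $\phi\ge1$ beyond, we also have $(\lambda H(P)-c)^+\ge\frac\lambda2(e-e^*)^+$. For $\lambda\ge4\bar\kappa$ it follows that
$$\operatorname{cav}F_\lambda(p_0)\le\kappa e^*+\bar\kappa e^{*2}.$$

For the lower bound, let $A$ be the Markov generator whose row $x$ is $q_x-\delta_x$, where $q_x$ attains $\kappa_x$. For small $t$, split $p_0$ into the rows of $\exp(tA)$ with the positive weights $p_0\exp(-tA)$. By the semigroup property, these splittings are nested and become finer as $t$ decreases.

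The mean loss is $\kappa t+O(t^2)$, and each row has entropy at most $h(t)+t\log|\mathcal X|$. Choose $t$ to make this entropy bound equal to $c/\lambda$. Then $t\sim e^*$ and $G_\lambda\sim\kappa e^*$ as $\lambda\to\infty$. For $\lambda$ below a large fixed threshold, reuse the splitting at the threshold. This keeps $G_\lambda$ above a positive constant.

Both bounds of Theorem III.1 are therefore asymptotic to $\min_{0<e\le1/2}\{\kappa e+cR_0/h(e)\}$. Since $h(e)\sim e\log(1/e)$, this has the stated form. ∎

### E. Hit or miss

Consider a lossless game with a source uniform on $r\ge2$ symbols and Hamming loss. There is no fee, and the adversary learns only whether each guess was right.

Guessing a most likely symbol, of probability $p\in[1/r,1]$, gives $F_\lambda(P)\le1-p-\lambda h(p)$. This bound is convex in $p$, so
$$F_\lambda\le\max\{0,\ 1-1/r-\lambda h(1/r)\}.$$
The trivial splitting attains this for small $\lambda$, and the full splitting attains it for large $\lambda$. They are nested, so Theorem III.1 gives
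$$\Pi=\Big(1-\frac1r\Big)\min\Big\{1,\ \frac{R_0}{h(1/r)}\Big\}.$$

## VII. Limited Adversary

Suppose that the adversary in the priced game must choose its set $\mathcal A$ of watched times knowing the code but not $J$. Its estimates may still depend on $J$ and on the watched past. Call the value $\Pi_{\rm fix}$, and define
$$\tilde G_\lambda(U)=\mathbf E\,\ell\big(p_{X|U}(\cdot|U)\big)-(\lambda H(X|U)-c)^+ .$$

**Theorem VII.1.** *For every finite source, every continuous concave $\ell$, and $R_0>0$,*
$$\Pi_{\rm fix}=\sup_{(U_\lambda)\text{ nested}}\ \inf_{\lambda\ge0}\{\lambda R_0+\tilde G_\lambda(U_\lambda)\}.$$

*Proof.* For the converse, let the adversary watch each time independently with probability $\tau$. Let $U^\tau$ consist of a uniform time $Q$, the message $J$, and the watched times and symbols before $Q$. These views of $X=X_Q$ are nested by thinning. The payoff is $\mathbf E\,\ell(p_{X|U^\tau})+c\tau$, and the chain rule gives, as in (3),
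$$\tau H(X|U^\tau)\le R_0+o(1).\tag{11}$$

The entropy $H(X|U^\tau)$ is continuous and nonincreasing in $\tau$. Let $\tau(\lambda)$ be the least $\tau$ with $\lambda H(X|U^\tau)\le c$, or $1$ if there is none. This is nondecreasing in $\lambda$, and at $\tau=\tau(\lambda)$,
$$\tau\,(\lambda H(X|U^\tau)-c)=(\lambda H(X|U^\tau)-c)^+ .$$
By (11), the code guarantees at most $\lambda(R_0+o(1))+\tilde G_\lambda(U^{\tau(\lambda)})$ for every $\lambda$. Use these views for $\lambda<\Lambda$ and the view $X$ for $\lambda\ge\Lambda$. This proves the converse.

For achievability, repeat Section V with $\tilde G$. Lemma V.1 still holds, because $\tilde G$ is Lipschitz in $\lambda$ and concave under the mixtures used there.

The collections of trees $\mathcal C_j$ for different messages are independent, so
$$I(\mathcal A;\mathcal C_J|J)\le\frac{n}{\lfloor2^{nR}\rfloor}\to0.$$
By Pinsker's inequality we may treat $\mathcal A$ as independent of $(\mathcal C_J,K)$. In (9), replace $F_{\theta_s}(q_t)$ by
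$$\ell(q_t)+\mathbf 1\{t\in\mathcal A\}\,(c-\theta_sH(q_t)),$$
with $\ell$ and $H$ applied to the $X$ marginal. The law of large numbers now applies separately to the watched and unwatched times. For lag $a$ it bounds the sum over the slot below by $m\tilde G_{\lambda_a}(S_a)-o(m)$. The rest of the proof is unchanged. ∎

Fixed schedules also show that the nesting requirement cannot simply be dropped.

**Proposition VII.2.** *Formula (1) fails for some priced game.*

*Proof.* Let $X=(X',X'')$ consist of one fair bit and four more fair bits, all independent. For a belief $P$, put $H_1=H_P(X'|X'')$ and $H_2=H_P(X'')$. Take
$$\ell=\min\{4H_1+2H_2,\ 3+H_2/4\},\qquad c=2,\qquad R_0=\tfrac12 .$$
This $\ell$ is continuous and concave. Views with independent additive noise make $(H_1,H_2)$ equal to any constant pair in $[0,1]\times[0,4]$.

Given $\lambda$, put $\theta=c/\lambda$, so that $\lambda R_0=1/\theta$. On the polygonal path through $(0,0)$, $(\frac34,0)$, $(0,\frac{12}7)$ and $(0,4)$, choose the point with $H_1+H_2=\min(\theta,4)$. There $F_\lambda=\ell$. If $\theta\ge4$, then $\ell=4$. Otherwise
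$$\ell=\min\{4\theta,\ \tfrac83+\tfrac49\theta,\ 3+\tfrac14\theta\}\ge4-1/\theta$$
by the inequality of arithmetic and geometric means. So the right side of (1) is at least $4$.

Now fix a code, and let $\alpha=H(X'|X'',U^1)$. We use (11), omitting $o(1)$ terms. Watching every symbol costs at most $3+2\alpha$. Watching with probability $1/4$ leaves $H(X'|X'',U^{1/4})\ge\alpha$, and hence $H(X''|U^{1/4})\le2-\alpha$. That schedule costs at most $4-\alpha/4$. Averaging these two bounds with weights $1/9$ and $8/9$ gives $\Pi\le35/9<4$. ∎

## VIII. Summary

When the adversary chooses what to observe, a single public description of the source need no longer be optimal. A ladder of descriptions, tied to the age of the key on a logarithmic scale, attains the value of the lossless priced game for binary sources and for Hamming and logarithmic loss. Against fixed schedules it attains the value for every finite source and distortion measure. In each case the system never learns when it is being watched.

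For a general game against an adaptive adversary, the upper bound of Theorem III.1 can be loose. We have not determined whether the lower bound is always tight.
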